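# Masking Robustness of Spatial Outlier Identifiers at Small False Positive Rates, and the Moments It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spatial outlier identifier is defined without moment assumptions, but its masking breakdown point (MBP) decreases as its threshold is raised. We ask for which ideal models $G$ on $\mathbb R^d$ it withstands the contamination for which its threshold was chosen. Let $\kappa(G)$ be the lower limit of the ratio of the asymptotic MBP to the false positive rate, as that rate tends to zero. For an explicit increasing function $K$ on $[1,2)$ with $K(1)=1$, and for arbitrary $G$, we prove that $\kappa(G)>K(\nu)$ forces a finite moment of order $\nu$. No smaller constant works in all dimensions: distributions concentrated near logarithmic spirals attain $K(\nu)$ up to a factor $1-O(1/d)$. Thus, under shrinking contamination with a false positive rate equal to one tenth of the contamination fraction, protection against masking requires a finite moment of order 1.947. The same is necessary for the Mahalanobis spatial identifier with robust standardization. For $G$ not concentrated on a line, finite variance gives $\kappa(G)=\infty$. If such a $G$ is elliptical, then $\kappa(G)=\infty$ exactly when its radial tail satisfies Lévy's condition for attraction to the normal law.

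*AMS Subject Classification:* Primary 62G35; Secondary 62H99, 60E15.

*Key words and phrases:* outlier identification; masking breakdown point; spatial depth; heavy tails; sharp inequalities.

## 1 Introduction

An outlier identifier should seldom flag regular observations, and it should still flag remote points when the sample is contaminated. The first property is measured by the *false positive rate*. The second is measured by the *masking breakdown point* (MBP), which goes back to Davies and Gather [7] and Becker and Gather [2].

Dang and Serfling [6] compare depth-based identifiers by these two criteria. Anticipating a contamination fraction $\varepsilon_N$, for instance $c/\sqrt N$ as in Jaeckel [12], they set the threshold to give a false positive rate $\delta\varepsilon_N$ under an ideal model $G$, with $\delta$ small. For the spatial identifier the MBP depends on the threshold, so this calibration also fixes the MBP. They note the lack of a theoretical result linking the two criteria for the Mahalanobis spatial identifier, and they find numerically that it is competitive at the normal model under light contamination.

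Here we ask *for which $G$ the resulting MBP exceeds the anticipated fraction $\varepsilon_N$*. Spatial outlyingness is built from unit vectors, so one might expect moments to play no role. In fact, for every $\delta<1$, protection requires a finite mean. We determine the critical order of moments exactly as a function of $\delta$, over all dimensions and with no assumption of symmetry, smoothness or regular variation.

Earlier work treats the two sides of this question separately. Breakdown at a given threshold is studied by Wang and Serfling [18] and, for spatial quantiles, by Konen and Paindaveine [13]. Girard and Stupfler [9], [10] find the growth of extreme spatial quantiles under regular variation or finite variance, and Singha, Kratz and Vadlamani [15] bound that growth without moment conditions. These results pass from the distribution to the size of the contours. We pass in the opposite direction, and use only the *probabilities* outside the contours. This is in the spirit of the Mercerian theorems in [4, Chapter 5], but here the angular structure of $G$ is unknown and may change from scale to scale. Our nearly extremal distributions do change in this way.

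In Section 2 we reduce the question to a ratio $\kappa(G)$. In Section 3 we prove the moment theorem and its sharpness, and treat the case $\kappa(G)=\infty$. Section 4 gives numerical values and practical comments.

## 2 Spatial outlyingness and calibration of the threshold

Let $G$ be a distribution on $\mathbb R^d$, and let $X,Y$ be independent with law $G$. Put $S(x)=x/\|x\|$, with $S(0)=0$. The *spatial outlyingness* and *spatial depth* (Chaudhuri [5], Vardi and Zhang [16]) are

$$O(x)=\|ES(x-Y)\|,\qquad D(x)=1-O(x).$$

The *Mahalanobis spatial outlyingness* is $\|ES(C(G)^{-1/2}(x-Y))\|$, where $C$ is a positive definite scatter functional. Sample versions use the empirical law of a data set $\mathbb X_N$.

A point is declared an outlier if its sample outlyingness exceeds a threshold $\lambda$. *Masking breakdown* occurs with $k$ contaminants if points of arbitrarily large norm can be made nonoutliers by replacing $k$ observations. This is the criterion of [6, Theorem 3.1]. The MBP is the least such $k$, divided by $N$.

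For a false positive rate $\alpha\in(0,1)$, the threshold $\lambda_G(\alpha)$ is the $(1-\alpha)$th quantile of $O(X)$. Define

$$b_G(\alpha)=\frac{1-\lambda_G(\alpha)}2,\qquad \kappa(G)=\liminf_{\alpha\downarrow0}\frac{b_G(\alpha)}{\alpha}.$$

By [6, Theorem 3.5], $b_G(\alpha)$ is the limiting MBP of the spatial identifier at this threshold. We call $\kappa(G)$ the *protection ratio*. Note that $2b_G$ is a quantile function of $D(X)$.

Now fix $\delta\in(0,1)$ and positive contamination fractions satisfying

$$\varepsilon_N\to0,\qquad N\varepsilon_N\to\infty,\qquad \varepsilon_{N+1}/\varepsilon_N\to1. \tag{1}$$

Calibrate an identifier under $G$ to the false positive rate $\alpha_N=\delta\varepsilon_N$. We call it *$\delta$-protected at $G$* if its MBP exceeds $\varepsilon_N$ for all large $N$.

We call the standardization *robust* if there is $c>0$ such that, for each large $N$, the condition number of the sample version of $C$ is bounded over all replacements of at most $cN$ points of $\mathbb X_N$.

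**Lemma 2.1** *Under (1), for the spatial identifier,*

$$\kappa(G)>1/\delta\ \Longrightarrow\ \delta\text{-protection at }G\ \Longrightarrow\ \kappa(G)\ge1/\delta .$$

*The same holds for the Mahalanobis spatial identifier with robust standardization, with $\kappa$ evaluated at the law of $C(G)^{-1/2}X$.*

**Remark 2.1** For the other identifiers in [6] the question has a simple answer. The robust Mahalanobis distance and projection identifiers have high MBPs that do not depend on the threshold. The halfspace identifier has MBP at most $(1-\lambda)/2+1/N$ [6, Theorem 3.3]. If the first marginal $G_1$ is continuous, the halfspace outlyingness of $X$ is at least the uniform variable $|2G_1(X_1)-1|$. Hence $\lambda\ge1-\alpha_N$, and the halfspace identifier is never $\delta$-protected at such a $G$. □

PROOF OF LEMMA 2.1. The spatial case is $C=I$. Let $k=\lfloor N\varepsilon_N\rfloor$, with $N$ large and fixed. As $\|x\|\to\infty$, each unreplaced observation contributes the sign $S(C^{-1/2}x)+o(1)$, uniformly over the replacements. The sample outlyingness is therefore at least $1-2k/N-o(1)$. Placing all replacements at $2x$ attains this bound in the limit.

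Thus breakdown occurs if $k/N>b_G(\alpha_N)$ and fails if $k/N<b_G(\alpha_N)$. Also $k/N\sim\alpha_N/\delta$. Since $b_G$ is nondecreasing and $\alpha_{N+1}/\alpha_N\to1$, the lower limit defining $\kappa(G)$ may be taken along $\alpha_N$. □

## 3 Moment conditions for protection against masking

### 3.1 The main results

For $1\le\nu<2$, define

$$K(\nu)=\frac12+\frac12\int_0^1\frac{1-\sqrt{(1-t^{2/\nu})(1-t^{4-2/\nu})}}{t^2}\,dt. \tag{2}$$

**Theorem 3.1** *Let $G$ be any distribution on $\mathbb R^d$ and let $1\le\nu<2$. If $\kappa(G)>K(\nu)$, then $E\|X\|^\nu<\infty$. In particular, $\kappa(G)>1$ implies $E\|X\|<\infty$.*

**Theorem 3.2** *Let $d\ge2$. In each case below there is a distribution $G$ with a density on $\mathbb R^d$, with $E\|X\|^\nu=\infty$, and with the stated protection ratio:*

*(i) $1<\nu<2$ and $\kappa(G)\ge(1-c_0/d)K(\nu)$, where $c_0$ is an absolute constant;*

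*(ii) $1<\nu<2$ and $\kappa(G)>1$;*

*(iii) $0<\nu\le1$ and $\kappa(G)=1$.*

The following lemma allows us to invert $K$.

**Lemma 3.1** *The function $K$ is continuous and strictly increasing from $K(1)=1$ to $\infty$. Moreover,*

$$K_0(\nu)\le K(\nu)\le K_0(\nu)+\frac16,\qquad K_0(\nu)=\frac12+\frac{\nu^2}{2(2-\nu)(3\nu-2)}. \tag{3}$$

PROOF. Put $x=t^{2/\nu}$ and $y=t^{4-2/\nu}$, so that $x\ge y$. The product $xy=t^4$ is fixed and $x+y$ increases strictly with $\nu$, which gives monotonicity. The numerator in (2) is at most $x$, which gives continuity by dominated convergence. That numerator equals

$$\tfrac12(x+y)+\tfrac12\left(\sqrt{1-y}-\sqrt{1-x}\right)^2 .$$

The square vanishes when $\nu=1$, and in general it is at most $(x-y)^2/(1-y)\le x(x-y)\le t^2-t^4$. Integration gives $K(1)=1$ and (3). □

Define the *critical exponent* $\nu(\delta)=K^{-1}(1/\delta)\in(1,2)$. Lemma 2.1 and the two theorems then answer our question.

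**Corollary 3.1** *Assume (1) and $0<\delta<1$.*

*(i) If the spatial identifier, or the Mahalanobis spatial identifier with robust standardization, is $\delta$-protected at $G$, then $E\|X\|^\nu<\infty$ for all $0<\nu<\nu(\delta)$.*

*(ii) For each $\nu>\nu(\delta)$ and all sufficiently large $d$, the spatial identifier is $\delta$-protected at some $G$ with a density on $\mathbb R^d$ and $E\|X\|^\nu=\infty$.*

**Remark 3.1** (a) Parts (ii) and (iii) of Theorem 3.2 show that the statement "$\kappa(G)>1$ implies a finite mean" is sharp in every dimension $d\ge2$, both in the constant and in the order of the moment.

(b) For $1<\nu<2$ and a fixed $d$, we determine the best constant only up to the factor $1-c_0/d$. □

### 3.2 Two inequalities

Write $R=\|X\|$ and $R'=\|Y\|$, and put

$$T(r)=P(R>r),\qquad U(r)=E\min(1,R^2/r^2).$$

Projecting $ES(x-Y)$ onto the direction of $x$ gives

$$D(x)\le h(x):=Eg(x,Y),\qquad g(x,y)=1-\langle S(x),S(x-y)\rangle\in[0,2]. \tag{4}$$

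Our first inequality removes the angles from $g$. For $1\le\nu<2$, $p=2\nu-1$ and $a,b\ge0$, define

$$\Phi(a,b)=\sqrt{(a^2-b^2)(a^{2p}-b^{2p})},\qquad \Psi_\nu(a,b)=a^{2\nu}+b^{2\nu}-\Phi(a,b).$$

The substitution $t=s^\nu$ in (2) shows that

$$2K(\nu)=\int_0^1\Psi_\nu(1,s)\,\nu s^{-\nu-1}ds. \tag{5}$$

**Lemma 3.2** *Let $\|x\|=a\ge b=\|y\|$, with $a>0$. Then $g(x,y)\le b^2/a^2$ and*

$$a^{2\nu}g(x,y)+b^{2\nu}g(y,x)\le\Psi_\nu(a,b). \tag{6}$$

*If $a=1$, $b=s\in(0,1)$ and $\rho=\langle S(x),S(y)\rangle$, the two sides of (6) differ by at most*

$$\frac{2s^2\,(\rho-\rho_\nu(\log s))^2}{(1-s)^3},\qquad\text{where }\ \rho_\nu(t)=\frac{\cosh((\nu-\frac32)t)}{\cosh((\nu-\frac12)t)}. \tag{7}$$

PROOF. The case $x=y$ is immediate. Otherwise put $e=S(x-y)$, $\xi=\langle x,e\rangle$ and $\zeta=\langle y,e\rangle$. The components of $x$ and $y$ orthogonal to $e$ agree, so $\xi^2-\zeta^2=a^2-b^2$. Since $\xi-\zeta>0$, it follows that $\xi\ge|\zeta|$. Hence

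$$g(x,y)=1-\xi/a\le1-\sqrt{1-b^2/a^2}\le b^2/a^2.$$

The left side of (6) equals $a^{2\nu}+b^{2\nu}-A$, where $A=a^p\xi-b^p\zeta\ge0$. Expanding the squares gives

$$A^2-\Phi(a,b)^2=(a^p\zeta-b^p\xi)^2,$$

the two-term case of Aczél's inequality [1]. This proves (6).

For $a=1$ and $b=s$ we have $\rho_\nu(\log s)=(s+s^{p-1})/(1+s^p)$, and so

$$\zeta-s^p\xi=\frac{s(1+s^p)(\rho-\rho_\nu(\log s))}{\|x-y\|}.$$

Now (7) follows from $\|x-y\|\ge1-s$ and $A+\Phi(1,s)\ge2\Phi(1,s)\ge2(1-s)$. □

In particular, for $x\ne0$,

$$g(x,y)\le2\min(1,\|y\|^2/\|x\|^2),\qquad h(x)\le2U(\|x\|). \tag{8}$$

Our second inequality deals with the radial distribution.

**Lemma 3.3** *If $B,B'$ are independent, identically distributed, bounded and nonnegative, then*

$$E\Psi_\nu(B,B')\le2K(\nu)\,E\min(B,B')^{2\nu}.$$

PROOF. We first show that $\Psi_\nu$ has nonnegative increments over rectangles. For $a>b>0$, put $u=a^2$, $v=b^2$ and $q=(u^p-v^p)/(u-v)$. Then

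$$\frac{\partial\Phi}{\partial u}=\frac12\left(q^{1/2}+pu^{p-1}q^{-1/2}\right).$$

By convexity, $q$ is nondecreasing in $v$ and $q\le pu^{p-1}$. The derivative is therefore nonincreasing in $v$. By symmetry and continuity, $\Psi_\nu$ has a nonnegative increment over every rectangle whose interior misses the diagonal. Its increment over a square $[b,a]^2$ is $2\Phi(a,b)\ge0$. Every rectangle splits into finitely many pieces of these two kinds.

Since $\Psi_\nu$ is continuous, symmetric and zero on the axes, there is a symmetric measure $M$ on $(0,\infty)^2$ with $\Psi_\nu(a,b)=M((0,a)\times(0,b))$. By Tonelli's theorem, homogeneity of degree $2\nu$, and (5),

$$\int_{(0,r)\times(0,\infty)}b^{-\nu}\,dM(a,b)=\int_0^\infty\Psi_\nu(r,s)\,\nu s^{-\nu-1}ds=4K(\nu)r^\nu. \tag{9}$$

Here the ranges $s<r$ and $s>r$ contribute equally, by the substitution $s\mapsto r^2/s$.

We finish with Schur's argument for homogeneous kernels [11, Chapter IX]. Let $\tau(r)=P(B>r)$. We have

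$$2\tau(a)\tau(b)\le\tau(a)^2(a/b)^\nu+\tau(b)^2(b/a)^\nu.$$

The symmetry of $M$ and (9) then give

$$E\Psi_\nu(B,B')=\int\tau(a)\tau(b)\,dM\le\int\tau(a)^2a^\nu b^{-\nu}dM=2K(\nu)\int_0^\infty\tau(a)^2\,d(a^{2\nu}).$$

The last integral is $E\min(B,B')^{2\nu}$. □

### 3.3 From protection to moments

PROOF OF THEOREM 3.1. Choose $\nu'\in(\nu,2)$ and $\theta$ with $K(\nu')<\theta<\kappa(G)$, and put $\Delta=\theta-K(\nu')$. For $1\le\mu\le\nu'$, let

$$J_\mu(L)=E\min(R,R',L)^{2\mu}=\int_0^LT(r)^2\,d(r^{2\mu}).$$

Since $L^{2\mu}T(L)^2\le J_\mu(L)$, boundedness of $J_\mu$ implies $T(L)=O(L^{-\mu})$. It therefore suffices to prove that $J_{\nu'}$ is bounded.

*Step 1: using the hypothesis.* Because $2b_G$ is a quantile function of $D(X)$, there is $r_0$ such that

$$E[D(X);R>r]\ge\int_0^{T(r)}2b_G(\alpha)\,d\alpha\ge\theta\,T(r)^2,\qquad r\ge r_0. \tag{10}$$

Put $w(r)=\min(r,L)^{2\mu}$. Integrate (10) with respect to $dw(r)$, apply (4), and symmetrize in $X$ and $Y$. This gives

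$$\theta J_\mu(L)-\theta r_0^{2\mu}\le\tfrac12EH,\qquad H=w(R)g(X,Y)+w(R')g(Y,X). \tag{11}$$

*Step 2: the exponent $\mu=1$.* Here $w(r)/r^2$ is nonincreasing and $\Psi_1(a,b)=2\min(a,b)^2$. If $R\ge R'>0$, then (6) gives

$$H\le\frac{w(R')}{R'^2}\left(R^2g(X,Y)+R'^2g(Y,X)\right)\le2w(R').$$

If $R'=0$, then $H=0$. By symmetry, $\frac12EH\le J_1(L)$. Since $\theta>1$, (11) shows that $J_1$ is bounded.

*Step 3: a bound for general $\mu$.* When $R,R'\le L$, (6) gives $H\le\Psi_\mu(R,R')$. When $R>L$ and $R\ge R'$, the bounds $g(X,Y)\le R'^2/R^2$ and $g(Y,X)\le2$, together with $\mu\ge1$, give

$$H\le3L^{2\mu}\min(1,R'^2/L^2).$$

The remaining case is symmetric. Since $\Psi_\mu\ge0$, Lemma 3.3 with $B=\min(R,L)$ yields

$$\tfrac12EH\le K(\mu)J_\mu(L)+3L^{2\mu}T(L)U(L).$$

By the Cauchy–Schwarz inequality,

$$U(L)=\frac2{L^2}\int_0^LrT(r)\,dr\le L^{-\mu}\sqrt{\frac{J_\mu(L)}{\mu(2-\mu)}}.$$

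Combining these bounds with (11), we obtain

$$\Delta J_\mu(L)\le\theta r_0^{2\mu}+3L^\mu T(L)\sqrt{J_\mu(L)/(2-\nu')}. \tag{12}$$

*Step 4: raising the exponent.* Put $\eta=\Delta^2(2-\nu')/36$, which does not depend on $\mu$. Suppose that $J_\mu$ is unbounded. For large $L$ the constant term in (12) is at most $\Delta J_\mu(L)/2$, and so

$$L^{2\mu}T(L)^2\ge\eta J_\mu(L). \tag{13}$$

Hence $J_\mu'(L)\ge2\eta J_\mu(L)/L$ for almost all large $L$. It follows that $J_\mu(L)\ge cL^{2\eta}$ eventually, with $c>0$. By (13), $T(L)\ge\sqrt{c\eta}\,L^{-(\mu-\eta)}$ eventually. Thus $J_{\mu'}$ is unbounded for every $\mu'>\mu-\eta$.

Consequently, boundedness of $J_{\mu'}$ implies boundedness of $J_\mu$ for $\mu=\min(\mu'+\eta/2,\nu')$. Starting from Step 2, we reach $\nu'$ in finitely many steps. □

### 3.4 Sharpness: logarithmic spirals

We first show that little is lost in (4) at remote points. Expansions of this kind underlie [9] and [10]. The component of $S(x-y)$ orthogonal to $x$ has norm at most $\min(1,\|y\|/\|x\|)$. Hence $O(x)^2=(1-h(x))^2+v^2$, where $0\le v\le E\min(1,R/\|x\|)$. By (8), $h(x)\le1/2$ for large $\|x\|$, and then

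$$h(x)-\big(E\min(1,R/\|x\|)\big)^2\le D(x)\le h(x). \tag{14}$$

If $T(r)=O(r^{-\nu})$ with $0<\nu<2$, the subtracted term is $o(\|x\|^{-\nu})$. To see this, use $\min(1,z)\le z^\beta$ with $\nu/2<\beta<\min(1,\nu)$.

By (7), equality holds in (6) when points whose radii have ratio $s$ make an angle with cosine $\rho_\nu(\log s)$. To approach this for all pairs at once, we let the direction follow a screw line in the sense of von Neumann and Schoenberg [17].

Let $m=\lfloor d/2\rfloor$ and choose real frequencies $\omega_1,\dots,\omega_m$. Define

$$\gamma(r)=\frac r{\sqrt m}\big(\cos(\omega_j\log r),\ \sin(\omega_j\log r)\big)_{j\le m},$$

with a last coordinate zero if $d$ is odd. Then $\|\gamma(r)\|=r$, and $\gamma(rs)=r\Theta_r\gamma(s)$ for an orthogonal matrix $\Theta_r$. Let $G$ be the law of

$$X=\gamma(Q)+Z,$$

where $P(Q>r)=r^{-\nu}$ for $r\ge1$, and $Z$ is independent of $Q$ and uniform on the unit ball. This $G$ has a density, and $E\|X\|^\nu=\infty$.

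**Lemma 3.4** *For $d\ge2$ and $0<\nu<2$, the ratio $b_G(\alpha)/\alpha$ converges as $\alpha\downarrow0$ to*

$$\kappa(G)=\frac12\int_0^1\left[g(\gamma(1),\gamma(s))+s^{2\nu}g(\gamma(s),\gamma(1))\right]\nu s^{-\nu-1}ds. \tag{15}$$

PROOF. Denote the right side by $\ell$, which is positive. For $\|z\|\le1$,

$$r^\nu h(\gamma(r)+z)=\int_{1/r}^\infty Eg(\gamma(r)+z,\gamma(rs)+Z)\,\nu s^{-\nu-1}ds.$$

The function $g$ is invariant under a common rotation and scaling of its arguments. So for $s\ne1$ the expectation tends to $g(\gamma(1),\gamma(s))$ as $r\to\infty$, uniformly in $z$. For $r\ge2$ it is at most $32\min(1,s^2)$, by (8). Dominated convergence, followed by the substitution $s\mapsto1/s$ on $(1,\infty)$, shows that the integral tends to $2\ell$.

By (14), $D(\gamma(r)+z)\sim2\ell r^{-\nu}$, uniformly in $z$. Since $G$ has a density and $d\ge2$, the function $D$ is continuous and positive, so it is bounded away from zero on bounded sets. As $Q^{-\nu}$ is uniform on $(0,1)$, we obtain $P(D(X)\le t)\sim t/(2\ell)$ as $t\downarrow0$. Inverting this relation proves the lemma. □

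PROOF OF THEOREM 3.2. (i) For $|a|<b$, the function $\cosh(at)/\cosh(bt)$ is positive definite (see Bhatia and Parthasarathy [3]). Indeed, its Fourier transform is

$$\frac{2\pi}{b}\cdot\frac{\cos(\pi a/2b)\cosh(\pi\omega/2b)}{\cos(\pi a/b)+\cosh(\pi\omega/b)}>0.$$

For $1<\nu<2$ this applies with $a=\nu-3/2$ and $b=\nu-1/2$. Thus $\rho_\nu(t)=E\cos(\Omega t)$ for a random variable $\Omega$, and

$$E\Omega^4=\rho_\nu^{(4)}(0)=(b^2-a^2)(5b^2-a^2)\le24.$$

Following the random frequency device of Rahimi and Recht [14], draw the $\omega_j$ as independent copies of $\Omega$. The cosine of the angle between $\gamma(1)$ and $\gamma(s)$ is $m^{-1}\sum_j\cos(\omega_j\log s)$. Its mean is $\rho_\nu(\log s)$. Since $1-\cos u\le u^2/2$, its variance is at most $m^{-1}\min(1,6\log^4s)$. By (5), (7) and (15), the average of $K(\nu)-\kappa(G)$ over the frequencies is at most

$$\frac\nu m\int_0^1\frac{s^{1-\nu}\min(1,6\log^4s)}{(1-s)^3}\,ds\le\frac{c_1}{m(2-\nu)},$$

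with $c_1$ absolute. By (3), $K(\nu)\ge1/(4(2-\nu))$. Some choice of frequencies therefore satisfies (i).

(ii) Take all $\omega_j=\omega$, so that the spiral is planar. For $0<s<1$, put $x=\gamma(1)$, $y=\gamma(s)$ and $\varphi=\omega\log s/(1-s)$. As $\omega\to0$,

$$g(x,y)=\tfrac12\|S(x)-S(x-y)\|^2\sim\tfrac12s^2\varphi^2,\qquad 2-g(y,x)=\tfrac12\|S(y)-S(x-y)\|^2\sim\tfrac12\varphi^2 .$$

For every $\omega$ these quantities are at most $2s^2\varphi^2$ and $2\varphi^2$, respectively. This follows from $\|S(u)-S(v)\|\le2\|u-v\|/\|v\|$, with $u=x-y$ and with $v=(1-s)S(x)$ or $v=(1-s)S(y)$. Dominated convergence in (15) gives

$$\lim_{\omega\to0}\frac{\kappa(G)-1}{\omega^2}=\frac\nu4\int_0^1\frac{(s^2-s^{2\nu})\log^2s}{s^{\nu+1}(1-s)^2}\,ds,$$

which is positive for $\nu>1$.

(iii) Take all $\omega_j=0$. The bracket in (15) is then $2s^{2\nu}$, so $\kappa(G)=1$. □

### 3.5 Protection for every δ

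By Lemma 2.1, the spatial identifier is protected for every $\delta\in(0,1)$ if and only if $\kappa(G)=\infty$. Put $V(r)=E[R^2;R\le r]$. Lévy's condition for attraction to the normal law is

$$r^2T(r)/V(r)\to0,\qquad r\to\infty. \tag{16}$$

It is equivalent to slow variation of $V$, and it implies $ER<\infty$ (Feller [8, Sections VIII.9 and XVII.5]). Since $U(r)=T(r)+V(r)/r^2$, it can also be written as $T=o(U)$. Like $\kappa(G)$, it is unaffected by translation.

**Theorem 3.3** *Suppose that $G$ is not concentrated on a line.*

*(i) If $\kappa(G)=\infty$, then (16) holds.*

*(ii) If $r^2T(r)\to0$, and in particular if $E\|X\|^2<\infty$, then $\kappa(G)=\infty$.*

*(iii) If $G$ is elliptically symmetric, then $\kappa(G)=\infty$ if and only if (16) holds.*

**Remark 3.2** Condition (16) is not sufficient for general $G$. It holds for $X=Qe_1+Z$, where $e_1$ is a unit vector and $Q,Z$ are as above with $\nu=2$. If $x=re_1+z$ and $y=se_1+z'$, with $0<s\le r/2$ and $\|z\|,\|z'\|\le1$, then $g(x,y)=O(r^{-2})$. Also $P(Q>r/2)=O(r^{-2})$. By (4), $D(X)$ is at most a constant times $Q^{-2}$, so $\kappa(G)<\infty$. □

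PROOF OF THEOREM 3.3. (i) Inequality (10) holds eventually for every $\theta>0$. By (4) and (8), its left side is at most $2U(r)T(r)$. Hence $T=o(U)$.

(ii) We claim that $D(x)\ge c/(1+\|x\|^2)$ for some $c>0$. We have

$$2D(x)\ge1-O(x)^2\ge\tfrac12E\|S(x-X)-S(x-Y)\|^2 .$$

Suppose that $(1+\|x_n\|^2)D(x_n)\to0$. After passing to a subsequence, there are two cases.

If $x_n\to x$, Fatou's lemma gives $S(x-X)=S(x-Y)$ almost surely on $\{X\ne x,\,Y\ne x\}$. If $\|x_n\|\to\infty$ and $S(x_n)\to u$, then

$$\|x_n\|\big(S(x_n-X)-S(x_n-Y)\big)\to\Pi_u(Y-X),$$

where $\Pi_u$ is the projection onto $u^\perp$. Fatou's lemma then gives $\Pi_uX=\Pi_uY$ almost surely. In either case $G$ is concentrated on a line, which proves the claim.

It follows that $P(D(X)\le t)\le P(1+R^2\ge c/t)=o(t)$, and so $\kappa(G)=\infty$.

(iii) By (i) and (ii), we may assume (16) and $V(r)\to\infty$. After centering, $X=BAW$, where $A$ is a nonsingular matrix, $W$ is uniform on the sphere, and $B\ge0$ is an independent scalar. Uniformly in unit vectors $u$, and with positive constants $c_i$,

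$$E[\|\Pi_uX\|^2;R\le r]\ge E[B^2;B\le r/\|A\|]\;E\|\Pi_uAW\|^2\ge c_2V(c_3r)\sim c_2V(r).$$

For $x=ru$ and $\|y\|\le r$, the inequality $1-\cos\phi\ge\frac12\sin^2\phi$ gives $g(x,y)\ge\|\Pi_uy\|^2/(8r^2)$. The subtracted term in (14) is at most $(ER)^2/r^2=o(V(r)/r^2)$. Hence $D(x)\ge c_4U(\|x\|)$ for large $\|x\|$. By the claim in (ii), $D$ is also bounded away from zero on bounded sets. Thus, for large $r$,

$$P(D(X)<c_4U(r))\le T(r)=o(U(r)).$$

Since $U$ decreases continuously to zero, $P(D(X)<t)=o(t)$, and so $\kappa(G)=\infty$. □

## 4 A brief numerical illustration

### 4.1 The critical exponent

The bounds (3) locate $\nu(\delta)$ without numerical integration. The value $\delta=0.1$ is the one used in [6].

| $\delta$ | Lower bound for $\nu(\delta)$ | Upper bound for $\nu(\delta)$ |
|---|---|---|
| 0.5 | 1.653 | 1.690 |
| 0.2 | 1.887 | 1.892 |
| 0.1 | 1.947 | 1.949 |

### 4.2 The protection ratio with G multivariate t

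**Example 4.1** Let $G$ be the spherical $t$ distribution with $\nu$ degrees of freedom in dimension $d\ge2$. For $\nu\ge2$, Theorem 3.3 gives $\kappa(G)=\infty$. For $0<\nu<2$,

$$\kappa(G)=\frac{\Gamma(1-\frac\nu2)\,\Gamma(\frac{1+\nu}2)}{2\sqrt\pi}\cdot\frac{\Gamma(\frac d2)\,\Gamma(\frac{d+1}2)}{\Gamma(\frac{d+\nu}2)\,\Gamma(\frac{d+1-\nu}2)}. \tag{17}$$

To verify this, note that the density of $R$ is bounded by, and asymptotic to, constant multiples of $r^{-\nu-1}$. The argument of Lemma 3.4 therefore gives

$$2\kappa(G)=\int_0^\infty Eg(e_1,sW)\,\nu s^{-\nu-1}ds,$$

with $W$ uniform on the sphere. Let $Z_1,Z_2$ be independent standard normal vectors. Since $E[Z_1\mid Z_1-sZ_2]=(Z_1-sZ_2)/(1+s^2)$, we have

$$E\big[\|Z_1\|\,g(Z_1,sZ_2)\big]=\big(1-(1+s^2)^{-1/2}\big)E\|Z_1\|.$$

Integrate against $\nu s^{-\nu-1}ds$, conditioning on the two norms on the left side. The result is

$$2\kappa(G)\,E\|Z_1\|^{1-\nu}\,E\|Z_2\|^\nu=\pi^{-1/2}\,\Gamma(1-\tfrac\nu2)\,\Gamma(\tfrac{1+\nu}2)\,E\|Z_1\|,$$

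and the moments of the chi distribution give (17).

For the Cauchy distribution, $\kappa(G)=1/2$ in every dimension $d\ge2$. For $d=2$ and $\nu=1.975$, $\kappa(G)\approx10.2$. So for $\delta=0.1$, the critical exponent among planar models alone lies between 1.947 and 1.975. □

### 4.3 Conclusions and practical comments

These findings concern thresholds set from the ideal model under shrinking contamination. In that setting, the favorable assessment in [6] of the robustly standardized spatial identifier extends to every model with finite variance that is not concentrated on a line. It extends little further. With $\delta=0.1$, if the moment of order 1.947 is infinite, the anticipated contamination suffices for masking breakdown at arbitrarily large sample sizes, whatever the dimension and whichever robust standardization is used. For such models one should prefer an identifier whose MBP does not depend on the threshold, such as the projection identifier.
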